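# A Maximum Principle for the Node-Wise Monotone Barrier Coupling Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Lee, Mostajeran, and Van Goffrier for phase oscillators under node-wise monotone barrier coupling. The setting is a fixed digraph with positive weights and a spanning tree, with continuous, strictly increasing coupling functions that diverge at $\pm\pi$. Comparing a trajectory with its own time shift shows that (1) the largest frequency never increases and (2) the smallest frequency never decreases. This keeps the trajectory away from the barriers, and phase locking then follows because a derivative vanishes at an interior extremum. Beyond elementary analysis, the proof uses only Peano's existence theorem and the continuation of solutions.

**Keywords:** formation control; barrier coupling; phase locking; maximum principle; consensus

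## 1. Introduction

Consensus on the real line is usually established by watching the two extreme agents. Neither can move outward, and connectivity forces them together [1,2]. Phases on the circle have no such order, and a network of phase oscillators may have several stable formations.

Barrier couplings organize these formations by cutting the state space into cells. After the edge-wise design of [3], Lee, Mostajeran, and Van Goffrier [4] introduced the node-wise law

$$\dot\theta_i=\omega_i+f_i(\nu_i+\phi_i),\qquad \nu_i=\sum_{j\in\mathcal N_i}\alpha_{ij}(\theta_j-\theta_i), \tag{1}$$

where each $f_i$ is differentiable and increases strictly from $-\infty$ to $+\infty$ on $(-\pi,\pi)$. Their main result [4, Theorem 1] concerns digraphs with a spanning tree. It says that every trajectory stays in its cell, has bounded inputs, and approaches a phase-locked motion, called a *central pattern*.

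The proof in [4] has three stages. A graph lemma first constructs weights on subsets of agents by two nested inductions. A contradiction argument then uses these weights and repeated extraction of time sequences to enlarge the set of agents approaching a barrier. Finally, convergence is drawn from the linearization and the theory of differential positivity [5].

We know of no other published proof. The closest general results either apply linear time-varying consensus theory to the frequencies, which calls for bounds on the slopes [6, Theorem V.1], assume locally bounded nonlinearities on all of $\mathbb R$ and use a nonsmooth invariance principle [7, Theorem 7], or assume forward completeness and strong monotonicity [8, Theorem 1]. The last property fails for (1) unless the graph is strongly connected.

In this paper, one comparison inequality and one observation about the root of the graph replace all three stages. The inequality is applied:

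1. To a trajectory and its time shift, which gives invariance of the cell and an explicit bound on the inputs;
2. To a trajectory and a limit of its shifts, which gives a central pattern and convergence to it.

The proof needs no decomposition of the graph, left eigenvector, linearization, or earlier consensus theorem. It also does not use differentiability of the coupling functions.

The ingredients are classical. The inequality is a case of Kamke's comparison principle [9] and of the link between order preservation and nonexpansiveness due to Crandall and Tartar [10]. Bounding velocities by a time shift is standard for contraction semigroups [11], and passing to a limit trajectory is LaSalle's idea [12]. Extreme frequencies are used for Kuramoto networks in [6], and the device of making a root both maximal and minimal appears in [7]. Our contribution is to combine these into a direct proof for (1).

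Section 2 explains the idea, and Section 3 contains the one fact about graphs that we need. Section 4 states the theorem, Section 5 identifies the limiting pattern, and Section 6 concludes. The comparison inequality is proved in Appendix A and the theorem in Appendix B.

*Notation:* $1_N\in\mathbb R^N$ is the vector of ones, and $\|x\|=\max_i|x_i|$. Residues modulo $2\pi$ are taken in $[-\pi,\pi)$.

## 2. Motivation of the Frequency Bound

This section is not used in the proof. An agent in (1) is close to its barrier precisely when its frequency $v_i=\dot\theta_i$ is large in magnitude. Invariance of a cell is therefore a matter of bounding frequencies. For smooth coupling functions, differentiation gives

$$\dot v_i=f_i'(\nu_i+\phi_i)\sum_{j\in\mathcal N_i}\alpha_{ij}(v_j-v_i),$$

which suggests watching the fastest and the slowest agent.

The hypotheses of [4], however, allow the slopes in this equation to vanish. Take two agents with one edge of unit weight from 1 to 2, with $\omega_i=\phi_i=0$ and $f_i(s)=\tan^3(s/2)$. The difference $x=\theta_2-\theta_1$ obeys $\dot x=-\tan^3(x/2)$, so the linearization at the central pattern is zero. The slopes may also be unbounded on compact sets, since a differentiable increasing function need not be locally Lipschitz.

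For these reasons, we never differentiate the frequencies. We bound them through the increments $\theta(t+h)-\theta(t)$. To obtain convergence, we differentiate $\nu_i$, which attains its extrema at the same times as $v_i$.

## 3. Graph Theoretical Preliminaries

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a digraph on $\mathcal N=\{1,\dots,N\}$. An edge $(j,i)$ leads from $j$ to $i$ and has weight $\alpha_{ij}>0$. We write $\mathcal N_i=\{j:(j,i)\in\mathcal E\}$. A *root* is a node from which every other node can be reached by a directed path, so $\mathcal G$ has a root exactly when it has a spanning tree. The Laplacian $\mathcal L$ is given by

$$(\mathcal Lx)_i=\sum_{j\in\mathcal N_i}\alpha_{ij}(x_i-x_j). \tag{2}$$

**Lemma 1.** *Suppose that $\mathcal G$ has a root, and let $x\in\mathbb R^N$. If $(\mathcal Lx)_i=0$ whenever $x_i$ is a largest or a smallest entry of $x$, then $x$ is a multiple of $1_N$. In particular, $\ker\mathcal L=\mathbb R1_N$.*

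*Proof.* If $x_i$ is largest, the terms in (2) are nonnegative and sum to zero. Hence $x_j$ is largest for every $j\in\mathcal N_i$. Following a path backward from $i$ to a root $r$ shows that $x_r$ is largest. In the same way, $x_r$ is smallest. ∎

## 4. Convergence under the Barrier Coupling Law

We consider (1) with real phases $\theta\in\mathbb R^N$, constant intrinsic frequencies $\omega_i$, and constant biases $\phi_i$. Each $f_i$ is defined on $(-\pi,\pi)$ and repeated with period $2\pi$. Since $\nu=-\mathcal L\theta$, the domain of (1) is the disjoint union of the open *cells*

$$\Theta=\{\theta\in\mathbb R^N:\ -(\mathcal L\theta)_i+\phi_i-2n_i\pi\in(-\pi,\pi)\ \text{ for all } i\in\mathcal N\},$$

one for each choice of integers $n_1,\dots,n_N$. These are the sets $\Theta^{\mathbb R}_{\{n_i\}_{\mathcal N}}$ of [4].

**Assumption 1.** The digraph $\mathcal G$ has a root, and its weights are positive real numbers.

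**Assumption 2.** Each $f_i:(-\pi,\pi)\to\mathbb R$ is continuous and strictly increasing, with $f_i(s)\to\pm\infty$ as $s\to\pm\pi$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\Theta$ be a nonempty cell.*

1. *From each point of $\Theta$ there is exactly one forward solution of (1). It exists and lies in $\Theta$ for all $t\ge0$.*
2. *Its control inputs are bounded on $[0,\infty)$. For all $i\in\mathcal N$ and $t\ge0$,*
$$\min_j\dot\theta_j(0)\le\omega_i+f_i(\nu_i(t)+\phi_i)\le\max_j\dot\theta_j(0). \tag{3}$$
3. *There is exactly one pair $(\bar\omega,\Delta)\in\mathbb R\times\Theta$ with $\Delta_1=0$ for which $\Delta+\bar\omega t1_N$ solves (1). This steady-state solution lies in $\Theta$. For each solution starting in $\Theta$, there is $c\in\mathbb R$ such that, as $t\to\infty$,*
$$\theta(t)-\Delta-(\bar\omega t+c)1_N\to0,\qquad \dot\theta(t)\to\bar\omega1_N. \tag{4}$$

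*Thus every solution starting in $\Theta$ converges to the central pattern with common frequency $\bar\omega$ and formation $\Delta_{ij}=\Delta_j-\Delta_i \bmod 2\pi$, $(j,i)\in\mathcal E$.*

*Proof.* Parts 1 and 2 are proved in Appendix B.1, and part 3 in Appendix B.2. ∎

**Remark 1.** In [4], the $f_i$ are also differentiable and the weights are integers, so Theorem 1 contains [4, Theorem 1]. Integer weights make (1) well defined on the torus, and the statement on the circle follows by reducing the phases modulo $2\pi$.

## 5. Analysis of the Central Pattern

The proof of Theorem 1 produces the pattern without solving any equation for it. The description in [4, Theorem 2] follows afterwards by substitution, as it does there.

**Corollary 1.** *In the setting of Theorem 1, let $\zeta\ne0$ be any nonnegative vector with $\zeta^T\mathcal L=0$, and put*

$$h_i(v)=f_i^{-1}(v-\omega_i)+2n_i\pi-\phi_i,$$

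*where $f_i^{-1}$ takes values in $(-\pi,\pi)$. Then $\bar\omega$ is the only zero of $\sum_i\zeta_ih_i$, and $\Delta$ is the only vector with $\Delta_1=0$ and $-(\mathcal L\Delta)_i=h_i(\bar\omega)$ for all $i$.*

*Proof.* Inserting $\Delta+\bar\omega t1_N$ into (1) gives $-(\mathcal L\Delta)_i=h_i(\bar\omega)$, which determines $\Delta$ by Lemma 1. Multiplying by $\zeta_i$ and summing shows that the strictly increasing function $\sum_i\zeta_ih_i$ vanishes at $\bar\omega$. ∎

## 6. Conclusions

Under Assumptions 1 and 2, the interval spanned by the frequencies can only shrink. This keeps the network in its cell, and the presence of a root makes the interval shrink to a point. For design, (3) bounds the control effort after a switch between cells in terms of the state just after the switch.

The time shift requires autonomous dynamics. The argument therefore does not directly cover moving barriers, such as those in funnel coupling [13].

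## Appendix A. Essential Comparison Lemma

Fix the cell $\Theta$. On it, (1) reads

$$\dot\theta_i=g_i(\nu_i),\qquad \nu=-\mathcal L\theta,\qquad g_i(s):=\omega_i+f_i(s+\phi_i-2n_i\pi).$$

By Assumption 2, $g_i$ is an increasing homeomorphism from the interval $I_i=(-\pi,\pi)+2n_i\pi-\phi_i$ onto $\mathbb R$. The cell consists of those $\theta$ with $\nu_i\in I_i$ for all $i$. Solutions in $\Theta$ remain solutions in $\Theta$ after a time shift or the addition of a constant multiple of $1_N$.

**Lemma 2.** *Let $\theta$ and $\tilde\theta$ be solutions in $\Theta$ on a common interval, and let $z=\theta-\tilde\theta$. Then $\max_iz_i$ is nonincreasing and $\min_iz_i$ is nondecreasing. In particular, $\|z\|$ is nonincreasing.*

*Proof.* Take times $a<b$ and $\varepsilon>0$, and let $(i,\tau)$ maximize $z_i(t)-\varepsilon t$ over $\mathcal N\times[a,b]$. Then $z_i(\tau)$ is a largest entry of $z(\tau)$, so $(\mathcal Lz(\tau))_i\ge0$ by (2). This means $\nu_i(\tau)\le\tilde\nu_i(\tau)$, and hence $\dot z_i(\tau)\le0$.

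If $\tau>a$, maximality would give $\dot z_i(\tau)\ge\varepsilon$. Therefore $\tau=a$, and

$$\max_jz_j(b)\le\max_jz_j(a)+\varepsilon(b-a).$$

Let $\varepsilon\to0$. Exchanging $\theta$ and $\tilde\theta$ gives the claim for the minimum. ∎

## Appendix B. Proof of Theorem 1

We use Peano's theorem with continuation [14, Chapter II]: for a continuous vector field on an open subset of $\mathbb R^N$, each initial point admits a solution on a maximal interval $[0,T)$, and if $T<\infty$, this solution is not contained in any compact subset of that open set.

### B.1. The Cell Is Positively Invariant

Let $\theta$ be a solution in $\Theta$ on a maximal interval $[0,T)$, and put

$$M(t)=\max_i\dot\theta_i(t),\qquad m(t)=\min_i\dot\theta_i(t).$$

For each $h>0$, Lemma 2 shows that

$$t\mapsto\max_i\frac{\theta_i(t+h)-\theta_i(t)}{h}$$

is nonincreasing on $[0,T-h)$. Letting $h\to0$, we find that $M$ is nonincreasing. Likewise, $m$ is nondecreasing. Thus $m(0)\le g_i(\nu_i(t))\le M(0)$, which is (3), and $\theta(t)$ stays in

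$$K=\{x\in\mathbb R^N:\ g_i^{-1}(m(0))\le-(\mathcal Lx)_i\le g_i^{-1}(M(0))\ \text{ for all } i\}.$$

This set is closed in $\mathbb R^N$ and contained in $\Theta$. If $T$ were finite, the bound on $\dot\theta$ would confine $\theta$ to a compact subset of $K$. Hence $T=\infty$. Two solutions with the same initial point coincide by Lemma 2. This proves parts 1 and 2.

### B.2. Convergence to a Unique Central Pattern

**A limit solution.** The bounded monotone functions $M$ and $m$ have limits $M_\infty$ and $m_\infty$. The vector $\theta(t)-\theta_1(t)1_N$ stays in $K\cap\{x_1=0\}$. This set is compact, because $\mathcal Lx$ is bounded on $K$ and, by Lemma 1, $\mathcal L$ is injective on the subspace $\{x_1=0\}$. So there are times $t_k\to\infty$ and a point $\Delta\in K$ with $\Delta_1=0$ such that

$$\varepsilon_k:=\|\theta(t_k)-\theta_1(t_k)1_N-\Delta\|\to0.$$

Let $\theta^*$ be the solution starting at $\Delta$, which exists for all $t\ge0$ by part 1. Lemma 2 gives

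$$\|\theta(t_k+t)-\theta_1(t_k)1_N-\theta^*(t)\|\le\varepsilon_k,\qquad t\ge0. \tag{5}$$

Since the vector field is continuous and invariant along $1_N$, it follows that $\dot\theta(t_k+t)\to\dot\theta^*(t)$ for each $t$. Therefore

$$\max_i\dot\theta_i^*(t)=M_\infty,\qquad\min_i\dot\theta_i^*(t)=m_\infty\qquad\text{for all }t\ge0. \tag{6}$$

**The limit solution is phase-locked.** Let $w=\dot\theta^*(1)$, and suppose that $w_i$ is a largest or a smallest entry of $w$. By (6), the function $\dot\theta_i^*$ has an extremum at the interior time $t=1$. So does $\nu_i^*=g_i^{-1}(\dot\theta_i^*)$, since $g_i^{-1}$ is increasing. But $\nu^*=-\mathcal L\theta^*$ is differentiable, and hence

$$0=\dot\nu_i^*(1)=-(\mathcal Lw)_i.$$

By Lemma 1, all entries of $w$ are equal. Thus $m_\infty=M_\infty=:\bar\omega$. This gives $\dot\theta(t)\to\bar\omega1_N$ and, by (6), $\theta^*(t)=\Delta+\bar\omega t1_N$.

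**Convergence.** With $c_k=\theta_1(t_k)-\bar\omega t_k$, inequality (5) now reads

$$\|\theta(t)-\Delta-(\bar\omega t+c_k)1_N\|\le\varepsilon_k,\qquad t\ge t_k.$$

Comparing two of these inequalities at a common time gives $|c_k-c_l|\le\varepsilon_k+\varepsilon_l$. So $c_k$ has a limit $c$, and (4) follows.

**Uniqueness of the pattern.** By Lemma 2, two solutions $\Delta+\bar\omega t1_N$ and $\Delta'+\bar\omega't1_N$ in $\Theta$ stay a bounded distance apart, so $\bar\omega=\bar\omega'$. Injectivity of the $g_i$ then gives $\mathcal L\Delta=\mathcal L\Delta'$. If $\Delta_1=\Delta_1'=0$, Lemma 1 yields $\Delta=\Delta'$. This proves part 3. ∎
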